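# A Percolation Threshold for Timely Memory Access with Announced Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Writer commits a fresh update to shared memory in each slot with a fixed probability $p<1$. A Reader, which pays for each read or has a read budget, learns of each write $\tau$ slots in advance. We study the gap between the optimal performance of this system and that of a system with a write in every slot, when reads are about $K$ slots apart and $K$ is large. Without notice, the gap has order $1/K$ for every $p$. With notice, it has a phase transition at the critical probability $p_c\approx0.7055$ of oriented site percolation. At read cost $K(K+1)/2$, the gap keeps order $1/K$ under any notice if $p<p_c$, and decays exponentially in $\min\{\tau/K,K\}$ if $p>p_c$. Under a budget of one read per $K+\theta$ slots, the same exponential decay holds if $p>p_c$ and $|2\theta-1|$ is below the percolation edge speed. If $|2\theta-1|$ exceeds that speed, or if $p<p_c$, no notice changes the order of the gap.

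## I. Introduction

In the memory access model of Ramani, Seskar and Yates [1], a Writer publishes time-stamped updates at random and a Reader copies them to a client. Each read has a cost, which the Reader weighs against the age at the client. The Reader learns of a write when it is committed, and the optimal policy is a threshold rule.

Writes take time. It is observed in [1] that a write time of $\tau$ slots shifts all ages by $\tau$. However, a Writer can announce a write when it *starts*. The Reader then knows the next $\tau$ slots of the publication schedule and can plan its reads around the slots that will bring no update.

This paper asks whether such a Reader can make a random Writer almost as good as a *perfect* Writer, one that writes in every slot. We call the difference in optimal performance the *price* of random writes. Part of the price is due to unpredictability, which notice removes. The rest is due to missing writes. We show that oriented percolation determines when the second part is negligible.

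### A. Related Work

Without notice, optimal thresholds for Bernoulli arrivals are derived in [1] and, for a bufferless link, by Hsu [2]. The closest work on known future arrivals is that of Saurav and Vaze [3]. For Poisson arrivals, they show that the optimal causal policy is within a factor $\sqrt2$ of the offline optimum, and that the ratio tends to one as the cost grows. Tseng and Hsu [4] bound a competitive ratio for arbitrary connectivity patterns. These ratios do not determine the order of the price under full or partial notice. Sampling under a rate budget is treated in [5].

First-passage percolation describes age in gossip networks [6], where the underlying graph is the network. Our system has a single link, and the lattice comes from the time axis. Directed percolation also governs planning in random spatial environments known in advance [7], [8].

The interval of budgets in Theorem 2 is an analogue of the flat edge of first-passage percolation, found by Durrett and Liggett [9] and delimited by Marchand [10]. We use known percolation estimates from [11], [12]. The block, restart and concentration arguments adapt standard techniques from that subject.

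### B. Contributions and Paper Outline

Section II formulates the problem and expresses the price as a penalty on irregular read intervals. Section III bounds the price for fixed $p$, large $K$ and every notice $\tau$. Theorem 1 covers all large read costs, and Theorem 2 covers read budgets. The lower bounds apply to all policies, including those that randomize or read an update late. Section IV compares the results with the threshold policy of [1].

The price is a second-order quantity: it is $O(1/K)$, while the total cost has order $K$. It is also the only part of the optimal cost that depends on $p$ or on the notice.

## II. System Model

### A. Announcing and committing writes

Time is slotted. Let $\omega_0=1$, and let $\omega_1,\omega_2,\dots$ be independent Bernoulli$(p)$ variables, with $0<p<1$ and $\bar p=1-p$. Slot $t$ is a *write slot* if $\omega_t=1$. The age in memory is
$$x(t)=t-\max\{s\le t:\omega_s=1\}.$$
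With *notice* $\tau\in\{0,1,\dots,\infty\}$, the Reader knows $(\omega_s)_{s\le t+\tau}$ in slot $t$. We omit the age shift caused by the write time, since it is the same for the random and the perfect Writer.

### B. Reading with notice

A policy chooses $a(t)\in\{0,1\}$ as a function of $(\omega_s)_{s\le t+\tau}$ and an independent random seed. We take $a(0)=1$. As in [1], the client age satisfies $y(t+1)=x(t)+1$ if $a(t)=1$, and $y(t+1)=y(t)+1$ otherwise.

For a horizon $T$, let $Y_T=\sum_{t=1}^Ty(t)$ and $M=M_T=\sum_{t=0}^{T-1}a(t)$. With a cost $c$ per read, the optimal average cost is
$$g_\tau(p,c)=\inf\ \limsup_{T\to\infty}\mathbb E[Y_T+cM]/T .$$
The case $\tau=0$ is the problem solved in [1]. With a budget of one read per $\ell$ slots, the optimal average age $A_\tau(p,\ell)$ is the infimum of $\limsup\mathbb E[Y_T]/T$ subject to $\limsup\mathbb E[M]/T\le1/\ell$.

### C. Cost decomposition

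A read that returns the update already held by the client can be dropped. We therefore assume that the reads in slots $0=r_0<\dots<r_{M-1}<T$ return updates from distinct write slots $0=s_0<\dots<s_{M-1}$. Set $s_M=T$.

For an integer $K\ge1$, define the *gaps* $L_i=s_i-s_{i-1}$, and let
$$J_i=L_i-K,\qquad c_K=\frac{K(K+1)}2,\qquad \varphi(j)=\frac{j(j-1)}2 .$$
A gap is *regular* if it equals $K$ or $K+1$. Thus $\varphi(J_i)=0$ for a regular gap, and $\varphi(J_i)\ge1$ otherwise.

**Proposition 1.** *Let $\Phi_T=\sum_{i=1}^M\varphi(J_i)+\sum_{i=1}^{M-1}L_i(r_i-s_i)$. Then*
$$Y_T+c_KM=(K+1)T+\Phi_T,\tag{1}$$
$$T\le(K+1)M+\Phi_T.\tag{2}$$

*Proof.* For $s_i<t\le s_{i+1}$, the age $y(t)$ equals $t-s_i$, plus $L_i$ if $t\le r_i$. Hence
$$Y_T=\sum_i L_i(L_i+1)/2+\sum_iL_i(r_i-s_i).$$
Now (1) follows from $L(L+1)/2+c_K=(K+1)L+\varphi(L-K)$. Inequality (2) follows from $j\le1+\varphi(j)$ for integers $j$. ∎

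The perfect Writer has optimal cost
$$g^*(c)=\min_{k\ge1}\{(k+1)/2+c/k\}.$$
This is the piecewise linear interpolation of the values $g^*(c_K)=K+1$. For $\ell=K+\theta$ with $0\le\theta<1$, its optimal age is
$$A^*(\ell)=K+1-c_K/\ell .$$
Periodic reading attains the first value, and a mixture of periods $K$ and $K+1$ attains the second. Optimality follows from (1), as shown in (6) and (8) below.

We measure notice in read intervals, capped at $K$:
$$n=\min\{\lfloor\tau/K\rfloor+1,\ K\}.$$

Throughout, $C$ and $\gamma$ are positive constants that may change from line to line. They may depend on $p$ and on fixed parameters such as $\theta$, $b$ and $\varepsilon$. They do not depend on $K$, $c$, $\tau$, $T$ or the policy. All subsequent bounds assume that $K$ is large enough in terms of the same fixed parameters.

## III. Characterization of the Price of Random Writes

### A. Regular chains and percolation

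A *chain* of length $m$ from slot $s$ is a sequence $s=t_0<t_1<\dots<t_m$ in which $t_1,\dots,t_m$ are write slots. It is *regular* if all its gaps are regular.

In oriented site percolation, the sites $(i,j)$ with $i\ge1$ and $0\le j\le i$ are independently open with probability $p$. Paths take steps $(1,0)$ or $(1,1)$. A path is open if all its sites after the first are open. Let $\xi_m$ be the set of $j$ such that an open path joins $(0,0)$ to $(m,j)$. Define
$$q_m=\mathbb P[\xi_m\ne\emptyset],\qquad q_\infty=\lim_m q_m,\qquad p_c=\inf\{p:q_\infty>0\}.$$
It is known that $p_c\le3/4$ [13], and numerically $p_c\approx0.7055$ [14].

Identify site $(i,j)$ with slot $s+iK+j$. These slots are distinct for $i\le K$. Therefore, **for $m\le K$, the regular chains of length $m$ from $s$ are exactly the open paths of this percolation model.** Beyond level $K$ different sites share a slot, so we use the identification only over at most $K$ reads at a time.

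**Proposition 2** (known; [11], [12]).

*(i) If $p<p_c$, then $q_m\le Ce^{-\gamma m}$. If $p=p_c$, then $q_\infty=0$. If $p>p_c$, then $q_m-q_\infty\le Ce^{-\gamma m}$.*

*(ii) For $p>p_c$ there is an edge speed $\alpha(p)\in(0,1)$ such that, with $\rho=(1+\alpha)/2$ and any $\varepsilon>0$,*
$$\mathbb P\big[\xi_m\neq\emptyset,\ |\max\xi_m-\rho m|>\varepsilon m\big]\le Ce^{-\gamma m}.$$
*Moreover, $\alpha(p)\to0$ as $p\downarrow p_c$.*

For the site model, see Eq. (20), Remark 4.6 and Theorems 2, 4.3 and 4.9 of [12]. The lower deviation in (ii) combines the coupled region of Theorem 4.9 there with Eq. (13) for the dual process. The bound $\alpha<1$ follows from $\mathbb P[\max\xi_m\ge(1-\varepsilon)m]\le p^m\sum_{k\le\varepsilon m}\binom mk$.

We set $\alpha(p_c)=0$. The reflection $j\mapsto i-j$ gives the corresponding statements for $\min\xi_m$, with $1-\rho$ in place of $\rho$. Lemmas 1–4 below are proved in the Appendix.

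### B. Lower bounds

The first lemma says that a Reader cannot sustain a mean gap outside $[K+1-\rho,\,K+\rho]$ without a positive penalty per read. For $p<p_c$, it cannot do so at any mean gap.

**Lemma 1.** *Let $\theta\in[0,1]$. Suppose that $p<p_c$, or that $p\ge p_c$ and $\theta\notin[1-\rho,\rho]$. There are $\kappa\in(0,1]$ and $\lambda\in[-1,1]$, depending only on $p$ and $\theta$, such that every policy with any notice satisfies*
$$\mathbb E\Big[\Phi_T+\lambda\sum_{i=1}^M(J_i-\theta)-\kappa M\Big]\ge-C.\tag{3}$$
*If $p<p_c$, then $\lambda=0$. Otherwise $\lambda<0$ for $\theta>\rho$, and $\lambda>0$ for $\theta<1-\rho$.*

Combining (3) with (2) gives
$$\mathbb E\Big[2\Phi_T+\lambda\sum_{i=1}^M(J_i-\theta)\Big]\ge\frac{\kappa T}{K+1}-C.\tag{4}$$

The second lemma counts dead ends that the Reader either cannot see in time or cannot go around.

**Lemma 2.** *For $1\le m\le K$, every policy with notice $\tau$ satisfies*
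$$\liminf_{T\to\infty}\frac{\mathbb E[\Phi_T]}T\ge\frac{(1-q_m)^{n+1}}{2(n+m)(K+1)}.$$

### C. Reading policies

Call a policy *cyclic* if it reads only in write slots and runs in independent, identically distributed epochs. Each epoch ends with a read, and its length, number of reads and total age have finite means. Let $\bar\varphi$ and $\bar J$ be the expected sums of $\varphi(J_i)$ and of $J_i$ over an epoch, each divided by the expected number of gaps in an epoch.

By (1) and the renewal-reward theorem, such a policy has
$$\text{read rate }\ \frac1{K+\bar J},\qquad\text{average age }\ K+1+\frac{\bar\varphi-c_K}{K+\bar J}.\tag{5}$$
We allow a cyclic policy to count a read more than once, with gaps of length zero. The age formula remains exact, and the read rate is only overstated.

Consider the *threshold policy* that reads in the first write slot at least $K+k$ slots after its previous read. It is cyclic, needs no notice, and has $\bar J=k+\bar p/p$. The choices $k=2$ and $k=-\lceil1/p\rceil$ give $\bar J\ge2$ and $\bar J\le-1$, respectively. Both have $\bar\varphi\le C$ and $|\bar J|\le C$.

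**Lemma 3.** *Let $p>p_c$ and $1/2<b<\rho$. For all large $n$, there are cyclic policies $\pi_+$ and $\pi_-$ with notice $\tau$ such that $\bar J(\pi_+)\ge b$ and $\bar J(\pi_-)\le1-b$. Both have $\bar\varphi\le e^{-\gamma n}$ and $0\le\bar J\le2$.*

**Lemma 4.** *Let $p=p_c$. For all large $n$, there is a cyclic policy with notice $\tau$ such that $\bar\varphi\le Cn^{-1/2}\log^{5/2}n$ and $|\bar J-1/2|\le Cn^{-1}\log n$.*

### D. Optimal cost

Given $c$, let $K+1$ be an integer nearest to $g^*(c)$, and let
$$\eta=|g^*(c)-(K+1)|\le1/2.$$
Thus $K\sim\sqrt{2c}$, and $\eta=0$ exactly when $c=c_K$.

**Theorem 1.** *Fix $p\in(0,1)$ and let $\Pi=K\,(g_\tau(p,c)-g^*(c))$. The following hold for all large $c$ and every $\tau\in\{0,1,\dots,\infty\}$.*

*(i) If $p<p_c$, then $C^{-1}\le\Pi\le C$.*

*(ii) If $p=p_c$, then for every fixed $\varepsilon>0$,*
$$C^{-1}(\eta+e^{-\varepsilon n})\le\Pi\le C\big(\eta+n^{-1/2}\log^{5/2}(n+1)\big).$$

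*(iii) If $p>p_c$, then*
$$C^{-1}(\eta+e^{-Cn})\le\Pi\le C(\eta+e^{-\gamma n}).$$
*Moreover, $\Pi/\eta\to(1-\alpha(p))/2$ along any sequence with $\eta\to0^+$ and $\log(1/\eta)=o(n)$.*

*Proof.* If $c\le c_K$, then $g^*(c)=K+1-\eta$ and $c=c_K-K\eta$, and we set $\tilde J_i=J_i$. If $c>c_K$, then $g^*(c)=K+1+\eta$ and $c=c_K+(K+1)\eta$, and we set $\tilde J_i=1-J_i$.

Define $W_z=\Phi_T+z\sum_i\tilde J_i$. Since $\varphi(\tilde J_i)=\varphi(J_i)$ and $\varphi(j)+j\ge0$, we have $W_1\ge0$. By (1),
$$Y_T+cM-g^*(c)T=W_\eta=(1-\eta)\Phi_T+\eta W_1\ge\Phi_T/2.\tag{6}$$

*Upper bounds.* By (5), the cost of a cyclic policy exceeds $g^*(c)$ by at most
$$\frac{\bar\varphi+\eta\bar J}{K+\bar J}\quad(c\le c_K),\qquad\frac{\bar\varphi+\eta(1-\bar J)}{K+\bar J}\quad(c>c_K).\tag{7}$$
A threshold policy gives $\Pi\le C$, which covers (i) and all bounded $n$. Lemmas 3 and 4 give the remaining upper bounds.

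*Lower bounds not involving $\eta$.* For (i), combine (6) with (4), where $\lambda=0$. For (iii), use (6) and Lemma 2 with $m=1$, for which $1-q_1=\bar p^2$. For (ii), use Lemma 2 with a fixed $m$ such that $1-q_m\ge e^{-\varepsilon/2}$. Such an $m$ exists because $q_\infty=0$.

*The term in $\eta$.* Let $p\ge p_c$ and fix $0<\sigma<1-\rho$. Apply Lemma 1 with $\theta=\sigma$ if $c\le c_K$, and with $\theta=1-\sigma$ otherwise. With $\lambda_0=|\lambda|>0$, it gives
$$\mathbb E\Big[\Phi_T+\lambda_0\sum_i(\tilde J_i-\sigma)\Big]\ge-C.$$
Now write
$$W_\eta=\frac\eta{\lambda_0}\Big(\Phi_T+\lambda_0\sum_i(\tilde J_i-\sigma)\Big)+\Big(1-\frac\eta{\lambda_0}\Big)\Phi_T+\eta\sigma M .$$
If $\eta\le\lambda_0/2$, then by (2) the last two terms sum to at least $\eta\sigma T/(K+1)$. Hence $\Pi\ge\eta\sigma K/(K+1)$.

If $\eta>\lambda_0/2$, then $W_\eta$ is a convex combination of $W_{\lambda_0/2}$ and $W_1\ge0$, with weight at least $1/2$ on the former. Hence $\Pi\ge C^{-1}$. In both cases $\Pi\ge\eta/C$. Averaging this with the previous lower bounds gives the stated ones.

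*The limit in (iii).* The preceding step gives $\liminf\Pi/\eta\ge\sigma$ for every $\sigma<1-\rho$. Lemma 3 and (7) give $\Pi\le e^{-\gamma n}+\eta(1-b)$ for every fixed $b\in(1/2,\rho)$ and large $n$. Since $e^{-\gamma n}=o(\eta)$, the limit is $1-\rho=(1-\alpha)/2$. ∎

### E. Optimal age under a read budget

In Theorem 1, $\Pi$ can be small only near the costs $c_K$. These costs are not exceptional under a budget: for the perfect Writer, $c_K$ is the Lagrange multiplier of every budget $\ell\in(K,K+1)$. Accordingly, the exponential regime covers a whole interval of budgets.

**Theorem 2.** *Fix $p\in(0,1)$ and $\theta\in[0,1)$. Let $\ell=K+\theta$ and $\Pi=K\,(A_\tau(p,\ell)-A^*(\ell))$. The following hold for all large $K$ and every $\tau\in\{0,1,\dots,\infty\}$.*

*(i) If $p<p_c$, or if $p\ge p_c$ and $|2\theta-1|>\alpha(p)$, then $C^{-1}\le\Pi\le C$.*

*(ii) If $p\ge p_c$ and $|2\theta-1|=\alpha(p)$, then $e^{-Cn}\le\Pi\le C$, and $\Pi\to0$ as $n\to\infty$.*

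*(iii) If $p>p_c$ and $|2\theta-1|<\alpha(p)$, then $e^{-Cn}\le\Pi\le Ce^{-\gamma n}$.*

*In particular, with unlimited notice the price is $o(1/K)$ if and only if $p\ge p_c$ and $|2\theta-1|\le\alpha(p)$.*

*Proof.* Let $S_T=T-\ell M=\sum_i(J_i-\theta)$. By (1),
$$Y_T-A^*(\ell)T=\Phi_T+(c_K/\ell)S_T.\tag{8}$$

*Lower bounds.* The budget says that $\liminf\mathbb E[S_T]/T\ge0$. Also $c_K/\ell\ge1/2$. Hence, for any $|\lambda|\le1$, the average age of a feasible policy exceeds $A^*(\ell)$ by at least
$$\liminf_{T\to\infty}\mathbb E[\Phi_T+\lambda S_T/2]/T.$$
Now (4) gives the lower bound in (i). Taking $\lambda=0$ and using Lemma 2 with $m=1$ gives the other two.

*Upper bounds.* Take two of the cyclic policies above whose values of $\bar J$ lie on opposite sides of $\theta$. Choose between them by an initial coin toss that makes the mean of $(\bar J-\theta)/(K+\bar J)$ zero. Then the mean of $1/(K+\bar J)$ is $1/\ell$, so the budget is met. For large $K$ we have $K/2\le K+\bar J\le2K$, so by (5), $\Pi$ is at most twice the mean of $\bar\varphi$.

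Mixing the two threshold policies gives $\Pi\le C$ in all cases. For (iii) with $n$ large, mix $\pi_+$ and $\pi_-$ with $\max\{\theta,1-\theta\}<b<\rho$.

For (ii), suppose that one of our cyclic policies has $|\bar J-\theta|\le\delta$. Mix it with the threshold policy on the other side of $\theta$. That policy has $|\bar J-\theta|\ge1$, so it is chosen with probability at most $4\delta$. Thus
$$\Pi\le2\bar\varphi+C\delta,\tag{9}$$
where $C$ depends only on $p$. At $p=p_c$ we have $\theta=1/2$, and Lemma 4 with (9) gives $\Pi\to0$.

For $p>p_c$ and $\theta=\rho$, take $\pi_+$ from Lemma 3. If $\bar J(\pi_+)\ge\theta$, mix it with $\pi_-$. Otherwise apply (9) with $\delta=\rho-b$. In either case $\Pi\le2e^{-\gamma n}+C(\rho-b)$. Let $n\to\infty$ and then $b\uparrow\rho$. The case $\theta=1-\rho$ is symmetric. ∎

## IV. Comparison with the Threshold Policy

Let $c=c_K$ and $p\ge1/2$. By [1, Theorem 1 and Lemma 1], the optimal threshold without notice is $K$, and
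$$g_0(p,c_K)-g^*(c_K)=\frac{(\bar p/p)^2}{K+\bar p/p}.$$
This expression is smooth in $p$ and gives no sign of a transition.

Theorem 1 shows that it has different causes on the two sides of $p_c$. Below $p_c$, a constant fraction of it survives even when the whole schedule is known. Above $p_c$, all but an exponentially small fraction is due to unpredictability.

The theorem also gives the notice required above $p_c$. Notice of order $\sqrt c$ slots improves the price by at most a constant factor. Notice of order $c$ slots is necessary and sufficient to make the price exponentially small in $\sqrt c$.

## V. Conclusion

We studied a Reader that learns of Bernoulli writes before they are committed. For fixed $p$ and long read intervals, oriented percolation determines when this Reader can nearly match a perfect Writer. The critical probability sets the write rate required, and the edge speed sets the range of read budgets.

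The constants in the exponents of our upper and lower bounds do not match. The exact rate of decay at $p=p_c$, and at the two ends of the budget interval, also remains open.

## Appendix

### Proof of Lemma 1

We first find $v\in\mathbb R$ and $m\ge1$ such that
$$\mathbb E\Big[\sum_{j\in\xi_m}e^{v(j-m\theta)}\Big]\le\frac18.\tag{10}$$
If $p<p_c$, take $v=0$. The left side is at most $(m+1)q_m$, which tends to zero.

If $p\ge p_c$ and $\theta>\rho$, fix $\theta'\in(\rho,\theta)$. By Proposition 2(ii),
$$\mathbb P\big[\xi_m\cap[\theta'm,m]\ne\emptyset\big]\le Ce^{-\gamma m}.$$
At $p=p_c$, this follows by monotonicity from the same bound at some $p'>p_c$ with $\rho(p')<\theta'$. With $v=\gamma/2$, the left side of (10) is at most
$$(m+1)\big(e^{-v(\theta-\theta')m}+Ce^{-\gamma m/2}\big),$$
which tends to zero. For $\theta<1-\rho$, reflection gives (10) with $v<0$.

Fix these $v$ and $m$, and let $K\ge m$. Put $d(j)=\max\{1,\operatorname{dist}(j,[0,m])\}$. By dominated convergence, we can choose $\beta\ge\max\{1,|v|\}$ such that
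$$\sum_{j\in\mathbb Z}e^{v(j-m\theta)-\beta d(j)}\le\frac18.\tag{11}$$
Define
$$\lambda=-v/\beta,\qquad\kappa=\frac{\log2}{\beta m},\qquad w(j)=\varphi(j)+\lambda(j-\theta)-\kappa .$$

Let $Z(s,t)$ be the maximum of $\exp(-\beta\sum_iw(t_i-t_{i-1}-K))$ over chains of length $m$ from $s$ to $t$. Set $Z(s,t)=0$ if there is no such chain. This variable depends only on the slots in $(s,t]$.

Write $t=s+mK+j$. A regular chain of length $m$ from $s$ to $t$ exists exactly when $j\in\xi_m$, where $\xi_m$ is built from $s$. Any other chain has total $\varphi$ at least $d(j)$, because $\varphi(k)\ge\operatorname{dist}(k,[0,1])$ for integers $k$. Thus
$$Z(s,t)\le2e^{v(j-m\theta)}\big(\mathbf 1\{j\in\xi_m\}+e^{-\beta d(j)}\big).$$
By (10) and (11), $\sum_t\mathbb E[Z(s,t)]\le1/2$. Since disjoint intervals are independent, the variable
$$Q=\sum_{k\ge0}\ \sum_{0=u_0<\dots<u_k}\ \prod_{i=1}^kZ(u_{i-1},u_i)$$
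satisfies $\mathbb E[Q]\le2$.

Under any policy, $s_0,\dots,s_{M-1}$ is a chain. With $k=\lfloor(M-1)/m\rfloor$, we therefore have
$$\sum_{i\le km}w(J_i)\ge-\beta^{-1}\log Q.$$
At most $m$ gaps remain, and $w$ is bounded below on $\mathbb Z$. Since $\mathbb E[\log Q]\le\log2$ and $\Phi_T\ge\sum_i\varphi(J_i)$, inequality (3) follows. ∎

### Proof of Lemma 2

Call a slot *dead* if no regular chain of length $m$ starts there. This is a decreasing event of probability $1-q_m$, and it depends only on later slots. By Harris's inequality [15], any $k$ given slots are all dead with probability at least $(1-q_m)^k$.

*Case 1: $n=\lfloor\tau/K\rfloor+1$.* Let $E_t$ be the event that the slots $t+nK+j$, $0\le j\le n$, are all dead. Since $nK>\tau$, this event is independent of $a(t)$. Hence
$$\mathbb E\Big[\sum_{i=0}^{M-1}\mathbf 1\{E_{r_i}\}\Big]=\sum_{t<T}\mathbb E[a(t)]\,\mathbb P[E_t]\ge(1-q_m)^{n+1}\,\mathbb E[M].$$

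Suppose that $E_{r_i}$ occurs and $i+n+m\le M-1$. If $r_i=s_i$ and the next $n$ gaps are regular, then $s_{i+n}$ is dead. So either read $i$ is late, or one of the next $n+m$ gaps is irregular.

Each late read and each irregular gap adds at least one to $\Phi_T$, and accounts for at most $n+m$ indices $i$. Therefore
$$\sum_i\mathbf 1\{E_{r_i}\}\le(n+m)(\Phi_T+1).$$
With $\kappa'=(1-q_m)^{n+1}/(n+m)$, this gives $\mathbb E[\Phi_T]\ge\kappa'\,\mathbb E[M]-1$. By (2), $2\,\mathbb E[\Phi_T]\ge\kappa'T/(K+1)-1$, as required.

*Case 2: $n=K$.* This argument allows unlimited notice. Put $N=K+1$ and $I_k=(kN,(k+1)N]$. Suppose that all slots of $I_k$ are dead and that $(k+m+1)N<T$. Let $i$ be the first index with $s_i>kN$.

If gaps $i,\dots,i+m$ were all regular, they would end before $T$, and a regular chain of length $m$ would start at $s_i\in I_k$. So there is a first irregular gap $i'\in[i,i+m]$. Charge $I_k$ to it.

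This gap satisfies $s_{i'}>kN$ and $s_{i'-1}\le(k+m)N$. The number of intervals charged to it is therefore at most
$$L_{i'}/N+m+1\le m+2+\varphi(J_{i'})\le(m+3)\,\varphi(J_{i'}).$$
Taking expectations gives
$$(m+3)\,\mathbb E[\Phi_T]\ge(1-q_m)^{K+1}(T/N-m-1).$$
Since $m+3\le2(n+m)$, the claim follows. ∎

### Proof of Lemma 3

Let $m=\lfloor n/4\rfloor$. For large $n$, we have $3m+1<K$ and $3mK\le\tau$. Fix $b'\in(b,\rho)$. We construct $\pi_+$ and indicate the change for $\pi_-$ at the end.

Call a slot $s$ *live* if a regular chain of length $m$ starts there. Call it *good* if some regular chain $s=t_0<\dots<t_{2m}$ has $t_m\ge s+mK+b'm$. In that case $t_m$ is live. Both properties of $s$ are determined by the slots in
$$D(s)=\{s+iK+j:\ 1\le i\le2m,\ 0\le j\le i\}.$$
All of these slots are known to the Reader in slot $s$.

*Step 1: Live slots are almost always good.* Let $\varepsilon=(\rho-b')/3$ and $m'=m+\lceil\varepsilon m\rceil\le2m$. By Proposition 2 and a union bound, each of the following events has probability at most $Ce^{-\gamma m}$:

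- $\xi_m\ne\emptyset$ but $\xi_{m'}=\emptyset$;
- $\xi_{m'}\ne\emptyset$ and $\max\xi_{m'}<(\rho-\varepsilon)m'$;
- some site at level $m$ starts an open path of length $\lceil\varepsilon m\rceil$, but none of length $m$.

Suppose that $s$ is live and none of these events occurs. An open path to $(m',\max\xi_{m'})$ passes through a site $(m,j)$ with
$$j\ge(\rho-\varepsilon)m-\lceil\varepsilon m\rceil\ge b'm$$
for large $m$. This site starts an open path of length $\lceil\varepsilon m\rceil$, and hence one of length $m$. So $s$ is good. We conclude that, for some $\gamma_0>0$,
$$\mathbb P[s\text{ is live but not good}]\le Ce^{-\gamma_0m}.\tag{12}$$

*Step 2: The policy.* Let $B=\lfloor e^{\gamma_0m/3}\rfloor$. An epoch consists of at most $B$ *blocks*, followed by a *recovery*.

At the start of the epoch and at the end of each block, the Reader inspects $D(s)$, where $s$ is the current read slot. If $s$ is good and fewer than $B$ blocks have been made, it selects a witnessing chain by a fixed rule and reads in $t_1,\dots,t_m$. This is one block.

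Otherwise it recovers. Let
$$U=\{s+iK+j:\ 1\le i\le2m,\ -m\le j\le2m\}.$$
The Reader makes $2m+1$ reads. Each is in the first write slot that lies outside $U$ and is at least $K$ slots after the previous read. The epoch then ends.

*Step 3: The cost of recovery.* When recovery begins at $s$, every inspected slot at or beyond $s+K$ lies in $U$. This is clear for $D(s)$. If the previous block began at $s'$, then $s=s'+mK+j_0$ with $0\le j_0\le m$. So the levels of $D(s')$ up to $m$ end by $s+m$, and its higher levels lie in $U$. All earlier inspected slots are at most $s+2m<s+K$.

Given the inspections, the slots at or beyond $s+K$ and outside $U$ are therefore independent Bernoulli$(p)$ variables. Since $3m+1<K$, any $3m+2$ consecutive slots include one outside $U$. Each recovery gap thus satisfies $0\le J\le(3m+2)G$, where $G$ is geometric with mean $1/p$. Over the whole recovery,
$$\mathbb E\Big[\sum\varphi(J_i)\Big]\le Cm^3,\qquad0\le\mathbb E\Big[\sum J_i\Big]\le Cm^2.\tag{13}$$

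The epoch ends no earlier than $s+(2m+1)K>\max U$, and it uses no slot beyond its end. Hence the epochs are independent and identically distributed, and the policy is cyclic.

*Step 4: Epochs are long.* Let the epoch start in slot $0$, and let $H$ be its number of blocks. After $k$ blocks, the Reader is in a slot $kmK+j$ with $0\le j\le km$. There are at most $mB^2$ such slots with $k<B$.

If slot $0$ is live and none of these slots is live but not good, then $H=B$ by induction. By (12), for large $m$,
$$\mathbb P[H=B]\ge q_\infty-CmB^2e^{-\gamma_0m}\ge q_\infty/2 .$$

An epoch has $mH+2m+1$ gaps, and $\mathbb E[H]\ge q_\infty B/2$. Each block contributes zero to $\sum\varphi(J_i)$ and between $b'm$ and $m$ to $\sum J_i$. With (13), this gives
$$\bar\varphi\le Cm^2/B,\qquad b'-C/B\le\bar J\le1+Cm/B .$$
These bounds prove the claims for $\pi_+$ when $n$ is large.

For $\pi_-$, define good slots by $t_m\le s+mK+(1-b')m$. Reflection gives (12), and the rest of the construction is unchanged. We obtain $\bar\varphi\le Cm^2/B$ and $0\le\bar J\le1-b'+Cm/B$. ∎

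### Proof of Lemma 4

Let $m=\lfloor n/4\rfloor$. We first recall why $\mathbb E|\xi_m|\ge1$ at $p=p_c$. Otherwise, by continuity, $\mathbb E|\xi_m|<1$ at some $p>p_c$. There $\mathbb E|\xi_{km}|\le(\mathbb E|\xi_m|)^k\to0$, which contradicts $q_\infty>0$. Consequently $q_m\ge1/(m+1)$ at $p_c$.

Let $X$ be the least number of closed sites on a path from $(0,0)$ to level $m$. The $m$ levels are independent, and changing one level changes $X$ by at most one. The bounded differences inequalities [15] give $\operatorname{Var}X\le m/4$ and
$$\frac1{m+1}\le\mathbb P[X=0]\le\exp\big(-2(\mathbb EX)^2/m\big).$$
Hence $\mathbb E[X^2]\le Cm\log m$.

In an epoch that starts in slot $0$, the Reader chooses uniformly among the paths $(i,j_i)_{i\le m}$ with $X$ closed sites. By reflection, $\mathbb E[j_m]=m/2$. For $i=1,\dots,m$, it reads in the first write slot at or after $iK+j_i$. Denote this slot by $iK+j_i+V_i$, and set $V_0=0$. Coinciding reads count as gaps of length zero.

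The Reader ends the epoch in the first write slot at least $K$ slots after its $m$th read. This last search begins beyond all slots used so far. Its waiting time is therefore geometric, and the policy is cyclic. The policy needs notice $mK+m\le\tau$.

Let $V$ be the largest wait for a write from any slot $iK+j$ with $1\le i\le m$ and $0\le j\le i$. Then $\mathbb P[V\ge k]\le2m^2\bar p^{\,k}$, so $\mathbb E[V^4]\le C\log^4m$.

For $i\le m$,
$$J_i=j_i-j_{i-1}+V_i-V_{i-1}\in[-V,\,V+1].$$
Since $V_i=0$ at open sites, at most $2X$ of these gaps are irregular, and each has $\varphi(J_i)\le V^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\sum_{i=1}^{m+1}\varphi(J_i)\Big]\le2\sqrt{\mathbb E[X^2]\,\mathbb E[V^4]}+C\le C\sqrt m\,\log^{5/2}m .$$
Also,
$$\mathbb E\Big[\sum_{i=1}^{m+1}J_i\Big]=\frac m2+\mathbb E[V_m]+\frac{\bar p}p=\frac m2+O(\log m).$$
Dividing both by $m+1$ proves the lemma. ∎
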